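# On the Length of a Sample Mean in Dynamic Time Warping Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reduction Theorem of Jain and Schultz bounds the length of a shortest mean of $N$ time series of length $n$ under dynamic time warping (DTW) by $N(n-2)+2$. This article removes the dependence on $N$ in two settings. For every metric local distance, the bound drops to $3n-4$ for medians, to $5n-3$ for the squared loss, and to $O(n\log 2p)$ for the loss $u^p$. For local distances given by a norm, a bound $2^{O(n)}$ holds for all monotone losses at once. Both orders of growth are optimal, and without such assumptions the original bound is attained. As a consequence, population means exist in the finite-dimensional normed setting, and shortest sample means estimate them consistently.

**Contents.** 1 Introduction · 2 Length of a Sample Mean via Two Reduction Theorems · 3 Conclusion · A Theory of Dominated Time Series

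## 1 Introduction

Dynamic time warping compares time series after stretching their time axes. An average under this distance need not have the length of any of the series it summarizes. Determining its length is therefore part of the averaging problem.

A mean of a sample $\mathcal X=(x^{(1)},\dots,x^{(N)})$ is a time series that minimizes the Fréchet function
$$F(x)=\frac1N\sum_{k=1}^N h_k\big(\delta(x,x^{(k)})\big),$$
where $\delta$ is the DTW-distance and the $h_k$ are non-decreasing losses. Suppose all sample series have length at least two. The Reduction Theorem of Jain and Schultz [7] states that any series longer than
$$\rho(\mathcal X)=\sum_{k=1}^N\ell(x^{(k)})-2(N-1)$$
can be shortened by one element without increasing $F$. They use it to prove that sample means exist for finite and for normed attribute sets.

The theorem and its proof underlie later exact methods [1, 5]. The bound $\rho$ is too large to guide heuristics [6], and the approximation algorithms of [3] impose a length restriction from the outset. The only sample-size-free bounds known to us concern binary series. Brill et al. [1] proved that a binary mean of length at most $n+1$ exists, where $n$ is the largest sample length. Schaar et al. [10] refined this result.

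Three issues remain:

1. The bound $\rho$ grows linearly with $N$, even when all sample series are short.
2. It is unclear for which distances and losses this growth actually occurs.
3. Since $\rho\to\infty$ as $N\to\infty$, the theorem does not pass to populations. Consistency of the sample mean is posed as the next problem in [7].

We address these issues by determining how long a shortest mean can be. In the table, upper bounds hold for all samples with lengths at most $n$, and lower bounds are attained by suitable samples.

| Local distance | Losses | Upper bound | Lower bound |
|---|---|---|---|
| metric | $w_ku$ | $3n-4$ | $n$ (trivial) |
| metric | $w_ku^2$ | $5n-3$ | $n$ (trivial) |
| metric | $w_ku^p$ | $O(n\log 2p)$ | $\Omega(n\log 2p)$ |
| norm | arbitrary | $2^{50n}$ | $2^{n-1}$ |
| metric | arbitrary | $\rho$, by [7] | $\rho$ |
| squared Euclidean | $u$ | $\rho$, by [7] | $\rho$ |

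The fourth row covers the whole normed setting of [7]. It rests on a statement that involves no sample: every sufficiently long series can be replaced by a shorter one that is at least as close to *every* series of length at most $n$. This yields existence of population means and strong consistency. The last two rows show that $\rho$ cannot be lowered without additional assumptions.

Section 2 presents the results and Section 3 concludes. The appendix contains the proofs.

## 2 Length of a Sample Mean via Two Reduction Theorems

We first fix the setting. We then state the reduction theorems, show that they are optimal, and apply them to populations.

**Notations.** We write $[m]=\{1,\dots,m\}$. Throughout, $n\ge2$ is an integer that bounds the lengths of the sample series.

### 2.1 The Dynamic Time Warping Distance

Let $\mathcal A$ be an attribute set with a *local distance* $d$, that is, a symmetric non-negative function with $d(a,a)=0$. A *time series* is a non-empty finite sequence $x$ over $\mathcal A$, and $\ell(x)$ is its length. The set of all time series is $\mathcal T$. Those of length at most $n$ form $\mathcal T_{\le n}$.

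A *warping path* for $x$ and $y$ leads from $(1,1)$ to $(\ell(x),\ell(y))$ by vertical steps $(1,0)$, horizontal steps $(0,1)$, and diagonal steps $(1,1)$. Indices of $x$ are called *rows* and indices of $y$ are called *columns*. The *DTW-distance* is the least cost of a warping path $P$:
$$\delta(x,y)=\min_P\sum_{(i,j)\in P}d(x_i,y_j).$$
In [7], a non-decreasing function such as a square root may be applied to this minimum. We absorb that function into the losses.

### 2.2 Fréchet Functions and Domination

A *loss* is a non-decreasing function $h:\mathbb R_{\ge0}\to\mathbb R$. A *sample mean* is a minimizer of $F$ over all of $\mathcal T$.

**Definition 2.1.** A loss $h$ has *order* $p\ge1$ if $h(u)=\phi(u^p)$ for a concave non-decreasing function $\phi$.

For example, $wu^p$ has order $p$ for every weight $w\ge0$. Concave losses have order one, and the Huber loss has order two.

**Definition 2.2.** A series $x'$ *dominates* $x$ if $\delta(x',y)\le\delta(x,y)$ for all $y\in\mathcal T_{\le n}$. A series is *reducible* if a shorter series dominates it.

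If $x'$ dominates $x$, then $F(x')\le F(x)$ for every sample from $\mathcal T_{\le n}$ and every choice of losses.

### 2.3 The Reduction Theorems

Define
$$\beta_p(n)=\begin{cases}3n-4 & p=1,\\ 5n-3 & 1<p\le2,\\ 20(n-1)\lceil\log_2 2p\rceil & p>2.\end{cases}$$

**Theorem 2.3 (Metric Reduction Theorem).** *Let $d$ be a metric. Let $F$ be the Fréchet function of a sample from $\mathcal T_{\le n}$ with losses of order $p$. Then every $x$ with $\ell(x)>\beta_p(n)$ has a proper subsequence $x'$ with $F(x')\le F(x)$. If $p\le2$, one can take $\ell(x')=\ell(x)-1$.*

**Theorem 2.4 (Universal Reduction Theorem).** *Let $\mathcal A$ be a convex subset of a real normed space, and let $d(a,a')=\|a-a'\|$. Then every time series of length at least $2^{50n}$ is reducible.*

For finite alphabets, a universal bound linear in $n$ holds.

**Proposition 2.5.** *Let $(\mathcal A,d)$ be a finite metric space with at least two points. Let $\Phi$ be the ratio of its largest to its smallest positive distance. Then every time series of length at least $20(n-1)\lceil\log_2 2\Phi\rceil$ is reducible.*

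Four comments help to place these results.

1. By repeated application, each result bounds the length of a shortest mean. None of the bounds depends on the sample size, the weights, or the dimension.

2. The number $3n-4$ is the value of $\rho$ for three series of length $n$. For medians, the bound that [7] gives for $N=3$ thus holds for every $N$.

3. Let $\mathcal A=\mathbb R$, $d(a,a')=|a-a'|$, and $h_k(u)=u$. Each element of a mean can be replaced by a sample value that is a median of the values aligned with it. Hence an exact unrestricted solution is among $O((Nn)^{3n-4})$ candidates. This is polynomial in $N$ for fixed $n$, whereas the problem is NP-hard in general [2].

4. The constant $50$ is not optimized, and $2^{50n}$ is below $\rho$ only for very large samples. The value of Theorem 2.4 is that one shorter series serves all samples and all losses.

### 2.4 Optimality of the Bounds

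**Theorem 2.6.** *In each of the following cases, there is a sample of series of length $n$ that has a mean, and all of its means have at least the stated length.*

1. *For $n\ge3$, the real line with $d(a,a')=|a-a'|$, and suitable losses $w_ku^p$: length $2^{n-1}$.*
2. *For $n\ge10$, any $p\ge5$, a suitable finite metric space, and the common loss $u^p$: length $\lfloor (n-2)/8\rfloor\,\lfloor\log_4(p-1)\rfloor$.*
3. *For $n\ge3$, any $N\ge2$, a suitable finite metric space, and suitable losses $w_ku^p$: length $\rho=N(n-2)+2$.*
4. *For $n\ge3$, any $N\ge2$, the space $\mathbb R^{N(n-2)}$ with $d(a,a')=\|a-a'\|_2^2$, and the common loss $u$: length $\rho=N(n-2)+2$.*

By parts 1 and 2, the orders $2^{\Theta(n)}$ and $\Theta(n\log 2p)$ are correct. By part 3, Theorem 2.4 does not extend to all metric spaces. Part 4 concerns the Euclidean DTW mean, whose local distance is not a metric. Our upper bounds do not apply to it, and no dimension-free improvement of $\rho$ is possible there.

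### 2.5 Existence and Estimation of a Population Mean

Let $\mathcal A=\mathbb R^q$ with $d$ given by a norm, and put $\|y\|=\max_j\|y_j\|$. A *population mean* of a random series $Y$ is a minimizer over $\mathcal T$ of $G(x)=\mathbb E\,h(\delta(x,Y))$.

**Corollary 2.7.** *Let $h$ be a continuous unbounded loss. Let $Y$ take values in $\mathcal T_{\le n}$, with $\mathbb E\,h(t(1+\|Y\|))<\infty$ for all $t>0$. Let $F_N$ be the Fréchet function of the first $N$ of a sequence of independent copies of $Y$.*

1. *$Y$ has a population mean.*
2. *Almost surely, $\min F_N\to\min G$.*
3. *Almost surely, for every choice of shortest minimizers $z_N$ of $F_N$, each subsequence of $(z_N)$ has a further subsequence of constant length that converges to a population mean.*

For $h(u)=u^p$, the moment condition is $\mathbb E\|Y\|^p<\infty$.

## 3 Conclusion

The growth of a shortest mean with the sample size depends on the local distance and the losses. The bound of Jain and Schultz is exact in their generality. For metrics and losses of order $p$, the worst-case length is $\Theta(n\log 2p)$. For norms and arbitrary losses, it is $2^{\Theta(n)}$. Independence of the sample size carries the existence theory from samples to populations. The best constants, in particular the base of the exponential, remain open.

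## A Theory of Dominated Time Series

We begin with local replacements in a series. We then study two operations: deleting elements, which needs only a metric, and moving elements, which needs convexity. A counting lemma completes the tools for the proofs of Section 2.

Several ingredients have precedents. The decomposition of a path in Section A.2 is the star-forest decomposition of [7]. Removal of repeated elements is [1, Proposition 1]. The cost of aligning two neighbours with one element is used for binary series in [1, Lemma 1]. Merging close neighbours appears as a heuristic in [9]. Lemma A.8 uses the multiset ordering of [4].

### A.1 Idle Intervals

Fix a warping path $P$ for $x$ and $y\in\mathcal T_{\le n}$. For an interval $I$ of rows, let $P(I)$ be the interval of columns that $P$ meets in these rows. Put $b(I)=|P(I)|-1$, and call $I$ *idle* if $b(I)=0$.

**Lemma A.1.** *Pairwise disjoint intervals $I_1,\dots,I_K$ satisfy $\sum_r b(I_r)\le n-1$. In particular, at most $n-1$ of them are not idle.*

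*Proof.* The number $b(I)$ counts the steps within the rows $I$ that change the column. The whole path has at most $n-1$ such steps. ∎

**Lemma A.2.** *Let $P$ be optimal and let $I_1,\dots,I_K$ be pairwise disjoint intervals. Let $u_r$ and $v_r$ be the segments of $x$ and $y$ on $I_r$ and $P(I_r)$. If $x'$ arises by replacing each $u_r$ with a time series $u_r'$, then*
$$\delta(x',y)-\delta(x,y)\le\sum_r\big(\delta(u_r',v_r)-\delta(u_r,v_r)\big).$$

*Proof.* The part of $P$ in the rows $I_r$ costs at least $\delta(u_r,v_r)$. Replace it with an optimal path for $u_r'$ and $v_r$. The new part starts and ends in the same columns as the old one, so the result is a warping path. ∎

We call the summands the *contributions* of the intervals. The lemma shows that a series with a reducible segment is reducible. Reducibility is also preserved by reversing time.

### A.2 Deleting Elements

In this subsection, $d$ is a metric. An *edge* of $x$ is an interval $\{i,i+1\}$, and its *length* is $e_i=d(x_i,x_{i+1})$.

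**Lemma A.3.** *Deleting one of the two elements of an edge $I=\{i,i+1\}$ contributes at most $b(I)e_i$. If $P(I)=\{j\}$, deleting the element $a$ contributes $-d(a,y_j)$.*

*Proof.* The second claim is immediate. For the first, assume by symmetry that $x_i$ is kept, and let $v$ be the segment of $y$ on $P(I)$. A path for $(x_i,x_{i+1})$ and $v$ pays $d(x_i,v_1)$ at its first point. In each further column $j$, it pays at least $d(x_i,v_j)-e_i$. Its cost is therefore at least $\delta((x_i),v)-b(I)e_i$. ∎

**Lemma A.4.** *Suppose that $x$ has an edge of length zero, or $10(n-1)$ pairwise disjoint edges with lengths in some interval $[\tau/2,\tau]$. Then a proper subsequence dominates $x$.*

*Proof.* In the first case, delete one element of the edge and apply Lemmas A.2 and A.3.

In the second case, group the edges in temporal order into $5(n-1)$ couples. The couples span pairwise disjoint intervals. In each couple, choose an element $a$ of the first edge. By the triangle inequality, the second edge has an element $a'$ with $d(a,a')\ge\tau/4$. Delete all chosen elements.

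Fix $y\in\mathcal T_{\le n}$ and an optimal path. The edges that are not idle contribute at most $(n-1)\tau$ in total, and idle edges contribute at most zero. At least $4(n-1)$ couples span an idle interval. Such a couple, with column $j$, contributes $-d(a,y_j)-d(a',y_j)\le-\tau/4$. The sum of all contributions is thus at most zero. ∎

The next result deletes elements at random, with probabilities that do not depend on $y$.

**Proposition A.5.** *Let $\ell(x)>\beta_p(n)$. There is a random proper subsequence $X'$ of $x$ such that*
$$\mathbb E\,h(\delta(X',y))\le h(\delta(x,y))$$
*for all $y\in\mathcal T_{\le n}$ and all losses $h$ of order $p$. If $p\le2$, then $\ell(X')=\ell(x)-1$.*

*Proof.* A loss of order $p<2$ also has order two, so we consider $p=1$, $p=2$, and $p>2$. By Jensen's inequality, it suffices to treat $h(u)=u^p$. An edge of length zero allows a deterministic deletion of one element, so assume that all $e_i$ are positive.

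Put $m=\ell(x)$ and note that $m>n$. Let $\mu_i$ be the least length of an edge containing $i$. Fix $y$, put $c=\delta(x,y)$, and let $c_i$ be the distance to $y$ after deleting $x_i$.

Choose an optimal path with the fewest points. No horizontal step is adjacent to a vertical step, since the corner could be omitted. Cutting the path at its diagonal steps therefore leaves pieces of two types. A *fan* has one row $i$ and $s_i\ge1$ columns. A *stall* has one column and at least two rows.

For a row $i$ in a stall with column $j$, put $s_i=0$ and $\alpha_i=\min\{1,d(x_i,y_j)/\mu_i\}$. For the row of a fan, put $\alpha_i=0$. A row of a stall can simply be dropped. The columns of a fan can be handed to a neighbouring row whose element is at distance $\mu_i$ from $x_i$. Hence
$$c_i\le c+(s_i-\alpha_i)\mu_i. \tag{1}$$

Call an edge *covered* if it lies in a stall. The triangle inequality and $\mu_i,\mu_{i+1}\le e_i$ give
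$$\alpha_i+\alpha_{i+1}\ge1\quad\text{for every covered edge }\{i,i+1\}. \tag{2}$$

Let $b$ be the number of uncovered edges and let $s=\max_i s_i$. The $b+1$ pieces occupy disjoint sets of columns. At least one piece is a stall, because $m>n$. Therefore
$$b\le n-1,\qquad b+s\le n,\qquad \sum_i s_i\le n-1. \tag{3}$$
We also use that any $K$ edges include $\lceil K/2\rceil$ pairwise disjoint ones, as one sees by splitting them by parity.

*Case 1: $p=1$.* Delete $x_i$ with probability proportional to $1/\mu_i$. There are $m-1-b\ge2n-3$ covered edges, so (2) gives $\sum_i\alpha_i\ge n-1$. By (1) and (3),
$$\sum_i\frac{c_i-c}{\mu_i}\le\sum_i s_i-\sum_i\alpha_i\le0.$$

*Case 2: $p=2$.* Declare the $H=2(n-1)$ longest edges *heavy*, breaking ties by index, and call the others *light*. Let $\tau$ be the least length of a heavy edge. Let $V$ be the set of endpoints of light edges, so $\mu_i\le\tau$ on $V$. Delete $x_i$, for $i\in V$, with probability proportional to $1/\mu_i$.

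Let $b_1$ heavy and $b_2$ light edges be uncovered. Since $s_i\alpha_i=0$, squaring (1) yields
$$\sum_{i\in V}\frac{c_i^2-c^2}{2c\mu_i}\le\sum_{i\in V}s_i-\sum_{i\in V}\alpha_i+\sum_{i\in V}\frac{\alpha_i^2\mu_i}{2c}+\sum_{i\in V}\frac{s_i^2\mu_i}{2c}. \tag{4}$$
Here $2c\ge(H-b_1)\tau>0$, because the two points of the path on a covered edge cost at least its length.

The first sum on the right is at most $n-1$. By (2) and $m\ge5n-2$, the second is at least $(m-1-H-b_2)/2\ge(3n-1-b_2)/2$. The third is at most $1/2$, because $\alpha_i\le1$ and $\sum_i\alpha_i\mu_i\le c$. The fourth is at most
$$\frac{s(n-1)}{H-b_1}=\frac{sH}{2(H-b_1)}\le\frac{s+b_1}{2}\le\frac{n-b_2}{2}.$$
The middle inequality is equivalent to $b_1(H-s-b_1)\ge0$, which holds as $s+b_1\le n\le H$. Inserting these four estimates shows that (4) is at most zero.

*Case 3: $p>2$.* Put $\nu=n-1$ and $L=\lceil\log_2p\rceil$. There are at least $10\nu(L+1)$ disjoint edges $\{1,2\},\{3,4\},\dots$. Sort their lengths as $\epsilon_1\ge\epsilon_2\ge\cdots$. By Lemma A.4, we may assume $\epsilon_{j+10\nu}\le\epsilon_j/2$ whenever both terms exist.

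Let $\mathcal E$ consist of the last $7\nu$ edges in this order. Each has length at most $\epsilon_{2\nu}/p$. Choose an edge of $\mathcal E$ with probability inversely proportional to its length, and delete one of its two elements uniformly at random.

At least $\nu$ of the $2\nu$ longest edges in the list are idle. Hence $c\ge\nu\epsilon_{2\nu}$, and every edge of $\mathcal E$ has length at most $c/(p\nu)$. For $0\le t\le1/p$, the bounds $(1\pm t)^p\le\exp(\pm pt)$ and convexity give
$$(1+t)^p\le1+1.8\,pt,\qquad(1-t)^p\le1-0.6\,pt.$$

For $I=\{i,i+1\}\in\mathcal E$, put
$$\Delta_I=\frac{c_i^p+c_{i+1}^p-2c^p}{p\,c^{p-1}e_i}.$$
If $I$ is not idle, then $c_i,c_{i+1}\le c+b(I)e_i$ by Lemma A.3, so $\Delta_I\le3.6\,b(I)$. If $I$ is idle, the same lemma and the triangle inequality give a $\theta\in[0,1]$ with $c_i\le c-\theta e_i$ and $c_{i+1}\le c-(1-\theta)e_i$. Then $\Delta_I\le-0.6$.

At least $6\nu$ edges of $\mathcal E$ are idle. Thus $\sum_I\Delta_I\le3.6\nu-0.6\cdot6\nu=0$. ∎

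### A.3 Moving Elements

We now assume the setting of Theorem 2.4. A *run* of a set of integers is a maximal interval contained in it. The first lemma shows that the edge lengths of an irreducible series cannot cross a threshold often.

**Lemma A.6.** *If $\{i:e_i\le\tau\}$ has at least $8n$ runs for some $\tau>0$, then $x$ is reducible.*

*Proof.* At least $8n-1$ indices $i$ satisfy $e_i\le\tau<e_{i+1}$, and no two of them are adjacent. Taking every second one gives $4n$ pairwise disjoint triples $\{i,i+1,i+2\}$. In each triple, delete $x_{i+1}$ and replace $x_{i+2}$ by
$$(1-t)x_{i+2}+tx_{i+1},\qquad t=\frac{\tau}{2e_{i+1}}<\frac12.$$
This moves $x_{i+2}$ by $\tau/2$.

Fix $y\in\mathcal T_{\le n}$ and an optimal path. Apply Lemma A.2 to the intervals $\{i,i+1\}$ and $\{i+2\}$. By convexity of the norm, an idle triple with column $j$ contributes at most
$$-(1-t)\|x_{i+1}-y_j\|-t\|x_{i+2}-y_j\|\le-te_{i+1}=-\tau/2.$$
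Any other triple contributes at most $b(\{i,i+1\})\tau+(b(\{i+2\})+1)\tau/2$. By Lemma A.1, these other contributions total at most $3(n-1)\tau/2$. More than $3n$ triples are idle, so the sum is negative. ∎

The second lemma shows that an irreducible series cannot move away from its start through many widely separated scales.

**Lemma A.7.** *Let $\ell(x)\le m$ and $M_i=\max_{l\le i}\|x_l-x_1\|$. Suppose there are indices $i_0,\dots,i_{4n}$ of $x$ with $i_0>n$, $M_{i_0}>0$, and*
$$i_r>i_{r-1}+2,\qquad M_{i_r}\ge54n^2m\,M_{i_{r-1}+2}\qquad(r\in[4n]).$$
*Then $x$ is reducible.*

*Proof.* Translate $\mathcal A$ so that $x_1=0$, and put $\sigma=(n+1)M_{i_0}$. The interval $I_r=\{i_{r-1}+1,\dots,i_r\}$ contains an element $a_r$ of norm $M_{i_r}\ge\sigma$. Form $x'$ by deleting $x_2,\dots,x_{i_0}$ and replacing each $a_r$ by $(1-t_r)a_r$, where $t_r=\sigma/\|a_r\|$.

Fix $y\in\mathcal T_{\le n}$ and an optimal path $P$ for $x$ and $y$. Merging its first $i_0$ rows gives a path for $x'$ and $y$. We bound the change in cost in three steps.

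**1. The merged rows.** Let $P([i_0])=[j_0]$. Since $i_0>n$, some column $j^*\le j_0$ is met twice in these rows. They cost at least $\sum_{j\le j_0}\|y_j\|+\|y_{j^*}\|-\sigma$ before merging, and exactly $\sum_{j\le j_0}\|y_j\|$ afterwards. The change is at most $\sigma-\|y_{j^*}\|$.

Moving $a_r$ adds at most $(b(I_r)+1)\sigma$. By Lemma A.1, the total change is at most $5n\sigma-\|y_{j^*}\|$. We may therefore assume $\|y_{j^*}\|<5n\sigma$.

**2. The idle intervals.** Let $I_r$ be idle with column $j$, and put $i=i_{r-1}+2$. Then $j\ge j^*$. The initial part of $P$ ending at $(i,j)$ meets every column up to $j$, and it meets column $j$ at least twice. It costs at least
$$\sum_{l\le j}\|y_l\|+\|y_j\|-(j+1)M_i.$$
The path that runs straight from $(1,1)$ to $(1,j^*)$, then to $(i,j^*)$, and then to $(i,j)$ costs at most
$$\sum_{l\le j}\|y_l\|+(i-1)\|y_{j^*}\|+(i+j-1)M_i.$$
Since $P$ is optimal and $i,j\le m$, we obtain
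$$\|y_j\|\le m\big(\|y_{j^*}\|+3M_i\big)\le m\big(5n(n+1)+3\big)M_i\le9n^2mM_i\le\|a_r\|/6.$$
By convexity of the norm, moving $a_r$ lowers the cost by at least
$$t_r\big(\|a_r-y_j\|-\|y_j\|\big)\ge t_r\big(\|a_r\|-2\|y_j\|\big)\ge2\sigma/3.$$

**3. The balance.** An interval $I_r$ that is not idle adds at most $2b(I_r)\sigma$. At least $3n+1$ of the intervals are idle. The total change is at most
$$\sigma+2(n-1)\sigma-\tfrac23(3n+1)\sigma<0.\qquad∎$$

### A.4 Runs and Records

A *record* of a sequence is an entry that strictly exceeds all earlier entries. The first entry counts as a record.

**Lemma A.8.** *Let $(L_i)$ be a finite integer sequence. Suppose each set $\{i:L_i\le t\}$ has at most $K$ runs. Suppose each segment has at most $R$ records in either reading direction. Then the sequence takes at most $2^{K+2R}$ distinct values.*

*Proof.* The *children* of a segment are the maximal segments left after removing all occurrences of its maximum. Its *height* is one if it has no child, and otherwise one plus the largest height of a child.

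A segment of height $g$ contains nested segments $B_1\subset\dots\subset B_g$ with strictly increasing maxima. Fix a position $i$ in $B_1$. For $r\ge2$, the maximum of $B_r$ occurs in $B_r$ on at least one side of $i$. Its nearest occurrence on that side is a record when we read from $i$ in that direction. These records have distinct values, so $g-1\le2(R-1)$. All heights therefore lie in $[2R]$.

To each value $t$ of the sequence, assign the multiset of heights of the runs of $\{i:L_i\le t\}$. Passing to the next smaller value replaces at least one run by its children and leaves the other runs unchanged. Let $g$ be the largest height of a replaced run. The multiplicity of $g$ decreases, and the multiplicities of larger heights stay the same.

The multiplicity vectors, read from the largest height down, thus decrease strictly in lexicographic order. In particular, the multisets are distinct. There are only $\binom{K+2R}{K}\le2^{K+2R}$ multisets over $[2R]$ with at most $K$ elements. ∎

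### A.5 Proofs of Results from Section 2

**Proof of Theorem 2.3.** Apply Proposition A.5 to each sample series and its loss. This gives $\mathbb E\,F(X')\le F(x)$, so some outcome $x'$ satisfies $F(x')\le F(x)$. ∎

**Proof of Theorem 2.4.** By Lemma A.2, it suffices to consider series of length exactly $m=2^{50n}$. Suppose such a series $x$ is irreducible. By Lemma A.4, all $e_i$ are positive. Put $\lambda=m^3=2^{150n}$ and $L_i=\lceil\log_\lambda e_i\rceil$.

By Lemma A.4, fewer than $20n$ edges have lengths in any interval $[\tau/2,\tau]$. The lengths belonging to one value of $L_i$ are covered by $150n$ such intervals. Hence each value occurs at most $3000n^2$ times. By Lemma A.6, each set $\{i:L_i\le t\}$ has at most $8n$ runs.

We claim that no segment of $(L_i)$ has more than $17n$ records in either direction. Otherwise, pass to the corresponding segment of $x$, reverse it if necessary, and renumber from one. This series is still irreducible. Let $k_1<\dots<k_{17n+1}$ be record positions, and define $M_i$ as in Lemma A.7.

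Let $q\le17n-1$ and $t=L_{k_q}$. Every edge before position $k_q$ has length at most $\lambda^{t-1}$, so $M_{k_q}\le m\lambda^{t-1}$. The edge at position $k_{q+1}$ is longer than $\lambda^t$, and its endpoints have index at most $k_{q+2}$. Hence
$$M_{k_{q+2}}\ge\frac{\lambda^t}{2}\ge\frac{m^2}{2}M_{k_q}\ge54n^2m\,M_{k_q}.$$
Set $i_r=k_{n+1+4r}$ for $0\le r\le4n$. Then $i_0>n$, $M_{i_0}>0$, and $i_{r-1}+2\le k_{n-1+4r}$. The hypotheses of Lemma A.7 hold, which contradicts irreducibility and proves the claim.

Lemma A.8 with $K=8n$ and $R=17n$ now gives
$$m-1\le3000n^2\,2^{42n}\le2^{50n-1}=m/2,$$
where we used $n\ge2$. This is impossible. ∎

**Proof of Proposition 2.5.** The positive distances are covered by $K=\lceil\log_22\Phi\rceil$ intervals of the form $[\tau/2,\tau]$. The series has $10(n-1)K$ disjoint edges. Either one of them has length zero, or $10(n-1)$ of them have lengths in the same interval. Lemma A.4 applies in both cases. ∎

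**Proof of Theorem 2.6.** In all four cases a mean exists. By the Reduction Theorem of [7], only finitely many lengths matter. For each length, either the domain is finite or $F$ is continuous and coercive.

Parts 1 and 3 use the following observation.

> (∗) Let $\gamma>0$, and let $z$ satisfy $C_k=\delta(z,x^{(k)})>0$ for all $k$. Suppose every $x$ shorter than $z$ has $\delta(x,x^{(k)})\ge C_k+\gamma$ for some $k$. Then, for the losses $(u/C_k)^p$ with $p$ large, no mean is shorter than $z$.

Indeed, $F(z)=1$, whereas every shorter $x$ has $F(x)\ge(1+\gamma/\max_kC_k)^p/N$.

*Part 1.* Put $m=2^{n-1}$ and $\eta=1/(4m10^n)$. A *block* is a set $B=\{l,\dots,l+2^g-1\}\subseteq\{0,\dots,m-1\}$ with $2^g\mid l$. Its *width* is $w(B)=10^g\eta^l$.

Define $z=(z_0,\dots,z_{m-1})$ by $z_0=0$ and $z_i-z_{i-1}=w(B)$, where $B$ is the unique block whose right half starts at $i$. Each half of $B$ has width at most $w(B)/10$. By induction, the points of $z$ indexed by $B$ have diameter at most $2w(B)$. Let $z_B$ be the last of these points. The intervals $U_i=(z_i-\eta^i,z_i+\eta^i)$ are pairwise disjoint, since $z_i-z_{i-1}\ge10\eta^{i-1}$.

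Fix an index $a$. In each of the $n-1$ blocks that properly contain $\{a\}$, take the half that avoids $a$. These halves partition the remaining indices. Call them *left* or *right* according to their position relative to $a$.

Define two series $y^{a,+}$ and $y^{a,-}$ of length $n$ by listing, in the order of the blocks,

- the entry $z_B\pm3w(B)$ for each left block $B$,
- the entry $z_a$,
- the entry $z_B$ for each right block $B$.

The sample consists of all $2m$ series $y^{a,\pm}$.

Put $W_a=\sum_{B\text{ left}}6w(B)|B|$. Align each block of $z$ with its entry. Right blocks have width at most $10^n\eta^{a+1}$, so
$$\delta(z,y^{a,+})+\delta(z,y^{a,-})\le W_a+4m10^n\eta^{a+1}=W_a+\eta^a. \tag{5}$$

Now let $\ell(x)<m$, and let $a$ be the least index for which $U_a$ contains no element of $x$. For each $i<a$, mark one row of $x$ whose element $u$ lies in $U_i$. The marked rows are distinct.

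Let $B$ be the left block containing $i$, and put $w=w(B)$. Then $z_B-3w\le u\le z_B+w$. Thus the distances from $u$ to its *own* entries $z_B\pm3w$ sum to $6w$.

All other entries are at distance at least $8w$ from $u$. To see this, note that the gap of $z$ following a left block is ten times the width of that block. Also, the widths of successive left blocks fall by a factor of at least ten. Hence later entries are at least $z_B+9w$. The entry of an earlier block $B'$ is at most $z_{B'}+3w(B')$, while $u\ge z_{B'}+9w(B')$.

Fix a sign and a warping path. Each marked row pays at least the distance to its own entry. The path also has a point in the column of $z_a$. In an unmarked row, this point costs at least $\eta^a$. In a marked row, it costs at least $2w\ge\eta^a$ more than the distance to the own entry. Summing over both signs gives
$$\delta(x,y^{a,+})+\delta(x,y^{a,-})\ge W_a+2\eta^a.$$
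By (5), one of these two distances exceeds the corresponding distance of $z$ by at least $\eta^a/2\ge\eta^m$. All distances from $z$ to the sample are positive, because $z$ has $m>n$ distinct values. Observation (∗) applies.

*Star metrics.* Parts 2 and 3 use a centre $o$ of size $|o|=0$ and finitely many leaves $a$ of size $|a|>0$. We set $d(a,a')=|a|+|a'|$ for distinct points. Since a path meets every row and every column,
$$\delta(x,y)\ge\sum_{i:\ x_i\text{ not in }y}|x_i|+\sum_{j:\ y_j\text{ not in }x}|y_j|. \tag{6}$$

*Part 2.* Put $s=n-2$, $q=\lfloor s/8\rfloor$, and $L=\lfloor\log_4(p-1)\rfloor$. Take $q$ leaves of each size $2^{-1},\dots,2^{-L}$. For each leaf $a$, the sample contains $y^a=(o,a,\dots,a,o)$ with $s$ copies of $a$.

If $S$ is the set of leaves occurring in $x$, then (6) gives
$$\delta(x,y^a)\ge\gamma_a(S):=\sum_{a'\in S\setminus\{a\}}|a'|+s|a|\,\mathbf 1[a\notin S].$$
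Equality holds for all $a$ when $x$ lists $S$ once between two copies of $o$. The leaf set of a mean therefore minimizes $\Gamma(S)=\sum_a\gamma_a(S)^p$. We show that only the set of all $qL$ leaves does so.

Suppose $S$ misses a leaf. Let $\alpha$ be the largest missing size, and let $U$ be the set of missing leaves of that size. Put $\Sigma=\sum_{a\in S}|a|$. Both $\Sigma$ and $|U|$ are at most $q\le s/8$. Define $A=\Sigma+5s\alpha/8$ and $B=\Sigma+6s\alpha/8$.

Add $U$ to $S$. For $a\in U$, the value $\gamma_a$ falls from $B+s\alpha/4$ to less than $B$. Every other $\gamma_a$ rises by $|U|\alpha$, from at most $\Sigma+s\alpha/2$ to at most $A$. By the mean value theorem,
$$\Gamma(S\cup U)-\Gamma(S)\le p|U|\alpha\Big(qL\,A^{p-1}-\frac s4B^{p-1}\Big).$$
We have $B/A\ge1+\alpha/(1+5\alpha)\ge1+2^{-L}/4$ and $p-1\ge4^L$. Bernoulli's inequality gives $(B/A)^{p-1}\ge1+2^L/4>L/2$. Since $q\le s/8$, the difference is negative.

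*Part 3.* Take $M=N(n-2)$ leaves of sizes $1,2,\dots,2^{M-1}$, split into $N$ consecutive groups of $n-2$ leaves. Let $x^{(k)}$ list group $k$ between two copies of $o$. Let $z$ list all leaves in the same order between two copies of $o$. By (6) and the natural alignment, $C_k=\delta(z,x^{(k)})$ is the total size of the leaves outside group $k$. In particular, $C_k>0$.

Let $\ell(x)<M+2$. If $x$ misses a leaf, let $a$ be the largest missing one and let $k$ be its group. All smaller leaves have total size $|a|-1$, so (6) gives $\delta(x,x^{(k)})\ge C_k+1$.

If $x$ contains all leaves, it starts or ends with a leaf, say from group $k$. That leaf is aligned with $o$ and costs at least one. The rows holding leaves outside group $k$ cost at least $C_k$ in addition. Thus (∗) applies with $\gamma=1$.

*Part 4.* Put $M=N(n-2)$. Let $v_1,\dots,v_M$ be the vertices of a regular simplex with centre $0$, scaled to unit length. Their pairwise inner products are negative. Split them into $N$ consecutive groups of $n-2$, and let $x^{(k)}$ list group $k$ between two zeros.

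Take any $x$ with optimal paths to all sample series. Suppose $x_i$ is aligned with $t_i\ge N$ sample elements in total. Let $s_i$ of these be simplex vertices, with sum $v$. Then $\|v\|_2^2\le s_i$, strictly so if $s_i\ge2$. Row $i$ therefore costs in total at least
$$s_i-\|v\|_2^2/t_i\ge s_i(1-1/N).$$
Equality requires either $s_i=0$, or $s_i=1$ and $t_i=N$. Since $\sum_is_i\ge M$, we have $NF(x)\ge M(1-1/N)$.

The series $(0,v_1/N,\dots,v_M/N,0)$ attains this value: align $v_j/N$ with $v_j$ in the series containing it, and with a zero in all others. Every mean therefore satisfies the equality conditions and has $M$ rows with $s_i=1$.

The first row is aligned with $N$ zeros, so $s_1=1$ would force $t_1>N$. Hence $s_1=0$, and the same holds for the last row. Every mean has length at least $M+2$. ∎

**Proof of Corollary 2.7.** After adding a constant, we may assume $h\ge0$. We have
$$\|x\|-\|y\|\le\delta(x,y)\le(\ell(x)+n)(\|x\|+\|y\|), \tag{7}$$
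so $G$ is finite. Let $\mathbf 0=(0)$. Choose $r$ with $\Pr(\|Y\|\le r)>1/2$, and $R>r$ with $h(R-r)/2>G(\mathbf 0)+1$.

Let $\mathcal K$ be the set of series with $\ell(x)<2^{50n}$ and $\|x\|\le R$. It is a finite disjoint union of compact balls. On $\mathcal K$, the function $h(\delta(x,Y))$ is continuous in $x$ and, by (7), dominated by an integrable variable. Hence $G$ is continuous on $\mathcal K$. Under these same conditions, the uniform strong law of large numbers [8, Theorem 2] gives $\sup_{\mathcal K}|F_N-G|\to0$ almost surely.

By (7), every $x$ with $\|x\|>R$ has $G(x)>G(\mathbf 0)+1$. By Theorem 2.4, every series is dominated by one of length less than $2^{50n}$. Thus $\inf_{\mathcal T}G=\min_{\mathcal K}G$, which proves part 1. Applied to the empirical distribution, this also shows that $F_N$ has a minimizer.

Almost surely, for all large $N$, at least half of the sample has norm at most $r$, and $F_N(\mathbf 0)<G(\mathbf 0)+1$. Then $F_N(x)>F_N(\mathbf 0)$ whenever $\|x\|>R$. Together with Theorem 2.4, this places every shortest minimizer of $F_N$ in $\mathcal K$. Parts 2 and 3 follow from uniform convergence on the compact set $\mathcal K$. ∎
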